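# Exact Conditions on the Control for a Double Inertial Extragradient Method with Countably Many Demiclosed Quasi-Nonexpansive Mappings in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a double inertial Mann-type extragradient method for a variational inequality and the common fixed point problem of a finite or countably infinite family of quasi-nonexpansive mappings in a real Hilbert space. One mapping is applied per iteration, according to a prescribed control that uses every index infinitely often. We assume that the operator is pseudo-monotone and Lipschitz continuous with weakly sequentially lower semicontinuous norm, that the mappings satisfy the demiclosedness principle, that a common solution exists, and that the parameters satisfy conditions of Cortild and Peypouquet. We prove weak convergence to a common solution whenever the control is *tight* and *unobstructed*. These two combinatorial conditions allow every index to have unbounded gaps. In every infinite-dimensional space they are also necessary for convergence on all such problems. For the problems in which the solution set of the variational inequality meets all the fixed point sets in boundedly compact sets, or all of them in affine sets, the exact condition is tightness alone. The theorem of Patel and Shukla (2026) for finite families and the cyclic control is a special case.

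*2010 Mathematics Subject Classification:* 47H09, 47H10, 47J25.

*Key words and phrases:* Variational inequality problem, quasi-nonexpansive mapping, countable family, control sequence.

## 1. Introduction

Many equilibrium models ask for a solution of a variational inequality that also satisfies a long, possibly infinite, list of constraints. An algorithm can then inspect only a small part of the list at each step, and its convergence depends on the order of inspection.

Let $\Sigma$ be a real Hilbert space, $\mathcal E\subseteq\Sigma$ a nonempty closed convex set and $G:\Sigma\to\Sigma$. The Variational Inequality Problem (VIP) asks for $\zeta^*\in\mathcal E$ with

$$\langle G(\zeta^*),\zeta-\zeta^*\rangle\ge0\quad\text{for all }\zeta\in\mathcal E.\tag{1}$$

We denote its solution set by $V=VI(\mathcal E,G)$. The extragradient method of Korpelevich [15] solves monotone problems with two projections per step, and Tseng's variant [23] needs only one. Vuong [24] proved weak convergence of the extragradient method for pseudo-monotone, sequentially weakly continuous Lipschitz operators. Self-adaptive step sizes [16, 21] and inertial terms [1] are now common additions. Cortild and Peypouquet [9] gave general parameter conditions for Mann iterations with two inertial terms.

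Additional constraints are conveniently written as a Fixed Point Problem (FPP), as in the work of Takahashi and Toyoda [20]. Singh and Chandok [19] introduced a double inertial method for a VIP combined with the FPP of one quasi-nonexpansive mapping. Patel and Shukla [18, Theorem 3.3] extended its weak convergence to finitely many mappings applied cyclically.

Other orders, called controls, have been studied mainly for methods without inertia. For infinite families the standard hypothesis on a prescribed control goes back to Browder [6]: each index recurs with bounded gaps, and the bound may depend on the index (see also [4, 8]). Tseng [22] considered slowly growing cycles for firmly nonexpansive mappings. For finite families, arbitrary orders are possible under additional structure. This was shown for orthogonal projections by Amemiya and Ando [2], for three metric projections or sets with a common weak internal point by Dye and Reich [10] (see also Bruck [7]), in finite dimensions in [11], and under regularity assumptions in [5]. For countably many orthogonal projections, Eskandari and Moslehian [12, 13] recently obtained sufficient conditions.

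We determine exactly which controls can be used with a countable family. Under the assumptions of [18] on $G$ and on the individual mappings, with a common solution and with the wider parameter range of [9], we prove the following.

- Every tight and unobstructed control gives weak convergence to a common solution (Theorem 3.3). This class strictly contains Browder's.
- Tightness alone suffices if the intersections of $V$ with the fixed point sets are all boundedly compact, or all symmetric about one common solution (Theorem 3.4).
- In infinite dimensions neither theorem holds for any other control (Theorem 3.5).

Tightness is automatic for finite families. For infinite families it supplies the descending chain condition that replaces induction on the number of mappings. Example 4.3 shows that even a tight control cannot be tested on finite subfamilies.

Section 2 contains the definitions and auxiliary lemmas. The algorithm and the theorems are in Section 3, and Section 4 applies them to specific controls.

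## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection onto $C$, and $F(\Phi)$ for the fixed point set of $\Phi$. For mappings $G,\Phi:\Sigma\to\Sigma$ we say that

1. $G$ is *pseudo-monotone* if $\langle G(\zeta),\eta-\zeta\rangle\ge0$ implies $\langle G(\eta),\eta-\zeta\rangle\ge0$ for all $\zeta,\eta\in\Sigma$;
2. $\Phi$ is *quasi-nonexpansive* if $\|\Phi(\zeta)-f\|\le\|\zeta-f\|$ for all $\zeta\in\Sigma$ and $f\in F(\Phi)$;
3. $I-\Phi$ is *demiclosed at zero* if $\zeta_n\rightharpoonup\zeta$ and $\zeta_n-\Phi(\zeta_n)\to0$ imply $\zeta\in F(\Phi)$.

A closed set is *boundedly compact* if its bounded closed subsets are norm compact. A set $C$ is *symmetric about* $p$ if $2p-C=C$. The dual of a closed convex cone $C$ is $C^*=\{d:\langle d,f\rangle\ge0\text{ for all }f\in C\}$.

Let $\Lambda=\{1,\dots,m\}$ or $\Lambda=\mathbb N$. A *control* is a map $i:\mathbb N\to\Lambda$ that takes every value infinitely often. An *interval* is a finite set of consecutive positive integers. Intervals are *consecutive* if each begins immediately after the preceding one ends. For an interval $J$ and $W\subseteq\Lambda$, put

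$$|J|_W=\#\{n\in J:i(n)\in W\},\qquad |J|_a=|J|_{\{a\}}.$$

**Definition 2.1.** A control is called

1. *tight* if for every $W\subseteq\Lambda$ there are a finite set $W_0\subseteq W$ and a number $M$ such that $|J|_W\le M$ for every interval $J$ with $|J|_{W_0}=0$;
2. *obstructed* if there are sequences $\{a_k\}$, $\{b_k\}$ in $\Lambda$ such that each $b_j$ occurs infinitely often in $\{a_k\}$ and, for every $N$, there are consecutive intervals $J_1,\dots,J_{N+1}\subseteq[N,\infty)$ with
$$|J_k|_{a_k}\ge N\quad\text{and}\quad|J_k\cup J_{k+1}|_{b_k}=0\qquad(1\le k\le N).$$
Otherwise it is *unobstructed*.

For a tight control, cutting an interval $J$ at the uses of $W_0$ gives

$$|J|_W\le(M+1)(|J|_{W_0}+1).\tag{2}$$

**Lemma 2.2.** [17] *Let $\emptyset\ne\Omega\subseteq\Sigma$. If $\lim\|\zeta_n-p\|$ exists for every $p\in\Omega$ and every weak sequential cluster point of $\{\zeta_n\}$ lies in $\Omega$, then $\{\zeta_n\}$ converges weakly to a point of $\Omega$.*

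The argument for the next lemma is taken from [21, 24].

**Lemma 2.3.** *Let $G$ be continuous and pseudo-monotone on $\Sigma$, with $\|G(\cdot)\|$ weakly sequentially lower semicontinuous. If $\xi_n\in\mathcal E$, $\xi_n\rightharpoonup z$ and $\liminf\langle G(\xi_n),y-\xi_n\rangle\ge0$ for all $y\in\mathcal E$, then $z\in V$.*

*Proof.* We have $z\in\mathcal E$ and may assume $G(z)\ne0$, so that $\liminf\|G(\xi_n)\|>0$. Given $y\in\mathcal E$, put $\epsilon_n=\max\{0,\langle G(\xi_n),\xi_n-y\rangle\}$ and $y_n=y+\epsilon_nG(\xi_n)/\|G(\xi_n)\|^2$ for large $n$. Then $y_n\to y$ and $\langle G(\xi_n),y_n-\xi_n\rangle\ge0$. Hence $\langle G(y_n),y_n-\xi_n\rangle\ge0$, and so $\langle G(y),y-z\rangle\ge0$. Replace $y$ by $z+\tau(y-z)$, divide by $\tau$ and let $\tau\downarrow0$. $\square$

The remaining two lemmas are used only for necessity. The idea of generating cones from a curve that tends to zero weakly but not strongly is due to Hundal [14].

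Define $u(s)\in L^2(\mathbb R)$ by $u(s)(x)=2(x-s)e^{s-x}$ for $x>s$ and $u(s)(x)=0$ otherwise. For $d\ge0$,

$$\langle u(s),u(s+d)\rangle=(1+d)e^{-d}\ge1-d^2/2,\tag{3}$$

and this inner product decreases with $d$. Thus $u$ is a $1$-Lipschitz curve of unit vectors. The supports show that $u(s)\rightharpoonup0$ as $s\to\infty$ and that the vectors $u(s)$ are linearly independent.

**Lemma 2.4.** *Let $\{a_k\}$, $\{b_k\}$ be sequences in $\Lambda$ such that each $b_j$ occurs infinitely often in $\{a_k\}$. There are $y_0=0$, $y_1\neq0$, $y_2,\dots$ in $L^2(\mathbb R)\oplus\ell^2$ such that $y_k\rightharpoonup0$ and*

$$\langle y_k-y_{k-1},y_j\rangle\ge0\quad\text{whenever }j,k\ge1\text{ and }a_k\ne b_j.$$

*Proof.* For $l\ge1$ put $Y_l=\frac l{l+1}u(1+\frac12+\dots+\frac1l)$ and $Z_l=\overline{\operatorname{span}}\{Y_j:j\ge l\}$. Then $Y_l\rightharpoonup0$, and the supports show that $Y_l\notin Z_{l+1}$. Moreover,

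$$\langle Y_{l+1}-Y_l,Y_j\rangle>0\qquad(j\ge l).\tag{4}$$

For $j>l$ this follows from the monotonicity in (3). For $j=l$ it follows from the bound in (3) and $\|Y_l\|/\|Y_{l+1}\|=1-(l+1)^{-2}$.

Write $e_k=y_k-y_{k-1}$. At stage $l$ we shall have vectors $y_1,\dots,y_K$ with finitely supported $\ell^2$-components such that $y_K=Y_l$ and

- (a) $\langle e_k,y_j\rangle>0$ for $1\le j,k\le K$ with $a_k\ne b_j$;
- (b) $\langle e_k,Y_j\rangle>0$ for $1\le k\le K$ and $j\ge l$;
- (c) $y_1,\dots,y_{K-1}$ are linearly independent modulo $Z_l$.

For $l=1$ take $K=1$. To pass to stage $l+1$, put $E=Y_{l+1}-Y_l$ and $S=\{b_1,\dots,b_K\}$. By (c), for each $b\in S$ there is $v_b$ in the span of the projections of $y_1,\dots,y_{K-1}$ onto $Z_l^\perp$ such that, for $1\le j<K$,

$$\langle v_b,y_j\rangle=\begin{cases}1-\langle E,y_j\rangle,&b_j=b,\\0,&b_j\ne b.\end{cases}$$

For a large integer $N$, choose $N$ consecutive blocks of integers, beginning at $K+1$ and ending at some $K'$, in each of which $a_k$ takes every value in $S$. In each block mark exactly one $k$ with $a_k=b$ for each $b\in S$. Choose $\alpha_k>0$ with sum $1/N$ over each block and with $\alpha_k\ge1/(2|S|N)$ for marked $k$. For $K<k\le K'$ set

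$$e_k=\alpha_kE+\pi_k,\qquad \pi_k=\alpha_k\sum_{b\in S}v_b-\begin{cases}v_{a_k}/N,&k\text{ marked},\\0,&\text{otherwise}.\end{cases}$$

The $\pi_k$ are orthogonal to $Z_l$ and sum to zero over each block. Also $\|\pi_k\|\le c\alpha_k$, where $c=(1+2|S|)\sum_b\|v_b\|$ does not depend on $N$. Hence $y_{K'}=Y_{l+1}$. For $K\le j\le K'$, the vector $y_j$ is a point of the segment $[Y_l,Y_{l+1}]$ plus a vector of $Z_l^\perp$ of norm at most $c/N$.

We check the new cases of (a).

- If $k>K>j$ and $a_k\ne b_j$, then $\langle e_k,y_j\rangle=\alpha_k>0$.
- If $k>K$ and $j\ge K$, then $\langle e_k,y_j\rangle\ge\alpha_k\big(\min\{\langle E,Y_l\rangle,\langle E,Y_{l+1}\rangle\}-c^2/N\big)$.
- If $k\le K<j$, then $\langle e_k,y_j\rangle\ge\min\{\langle e_k,Y_l\rangle,\langle e_k,Y_{l+1}\rangle\}-c\|e_k\|/N$.

By (4) and (b), we can fix $N\ge cl$ so that the last two bounds are positive. The new cases of (b) hold because $\langle e_k,Y_j\rangle=\alpha_k\langle E,Y_j\rangle$ for $k>K$ and $j\ge l$.

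Finally, for $K<k<K'$ add $\delta w_k$ to $y_k$, where the $w_k$ are distinct basis vectors of $\ell^2$ not used so far. For small $\delta\in(0,1/l]$ the finitely many strict inequalities (a) persist, and (b) is unaffected. Suppose that a linear combination of $y_1,\dots,y_{K'-1}$ lies in $Z_{l+1}$. Its coefficients with $k>K$ vanish because of the $w_k$. Those with $k<K$ then vanish by (c), and the remaining one vanishes because $Y_l\notin Z_{l+1}$. This completes stage $l+1$.

The new vectors lie within $2/l$ of $[Y_l,Y_{l+1}]$, so $y_k\rightharpoonup0$. $\square$

**Lemma 2.5.** *Suppose that the control is not tight or is obstructed. Then there are a separable Hilbert space $H$, closed convex cones $C_a\subseteq H$ $(a\in\Lambda)$ and a bounded sequence $\{h_n\}\subseteq H$ such that*

1. *$h_{n+1}-h_n\in C_{i(n)}^*$ for all $n$, and $\sum\|h_{n+1}-h_n\|^2<\infty$;*
2. *for each $a$, every weak cluster point of $\{h_n\}_{i(n)=a}$ lies in $C_a$;*
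3. *$\{h_n\}$ does not converge weakly.*

*If the control is not tight, one can take $H=\mathbb R$ and each $C_a$ equal to $\{0\}$ or $\mathbb R$.*

*Proof.* We start at $h_1=0$ and put $h_{n+1}=h_n$ at every step for which no move is specified.

Suppose that tightness fails for $W$, which is then infinite. Put $C_a=\{0\}$ for $a\in W$ and $C_a=\mathbb R$ otherwise. Deleting the integers below $T$ from an interval removes fewer than $T$ uses of $W$. We can therefore choose intervals $J_1<J_2<\cdots$ such that $J_r$ omits the first $r$ elements of $W$ and $|J_r|_W\ge2^{r+1}$. At steps of $J_r$ that use $W$, move $2^r$ times by $2^{-r}$ and then $2^r$ times by $-2^{-r}$. For fixed $a\in W$ we have $h_n=0$ for all large $n$ with $i(n)=a$. All three properties follow.

Now suppose that the control is obstructed. Take $\{y_k\}$ from Lemma 2.4, let $H=L^2(\mathbb R)\oplus\ell^2$, and let $C_a$ be the closed convex cone generated by $0$ and $\{y_j:b_j\ne a\}$. Then $e_k=y_k-y_{k-1}\in C_{a_k}^*$.

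If $f\in\bigcap_aC_a$, the sequence $\langle y_k,f\rangle$ is nondecreasing, starts at $0$ and tends to $0$. So $f$ is orthogonal to all $y_k$. It also lies in their closed span, so $f=0$. By separation and $C_a^{**}=C_a$, finite sums of elements of the cones $C_a^*$ are dense in $H$.

We define $\{h_n\}$ in stages. Stage $r\geq1$ starts at some step $T$ from a point $o$ with $\|o\|\le2^{-r}$.

*Outward phase.* Choose $N\ge\max\{r,T\}$ with $N^{-1}\sum_{k\le r}\|e_k\|^2\le2^{-r}$, and take the intervals of Definition 2.1(2). For $k\le r$, move by $e_k/N$ at $N$ steps of $J_k$ that use $a_k$. For $n\in J_k$ we have $h_n\in o+[y_{k-1},y_k]$. This segment $[y_{k-1},y_k]$ lies in $C_{i(n)}$, because $J_k$ omits $b_k$ and, if $k\ge2$, also $b_{k-1}$. Thus $\operatorname{dist}(h_n,C_{i(n)})\le2^{-r}$ from step $T$ through the end of $J_r$. The phase passes through $o+y_1$ and ends at $o+y_r$.

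*Return phase.* Choose finitely many $d_a\in C_a^*$ with $\|o+y_r+\sum d_a\|\le2^{-r-1}$. Choose $N'$ so that $\sum\|d_a\|$ and $\sum\|d_a\|^2$ are at most $2^{-r}N'$. Run $N'$ times through these indices $a$, each time waiting for the next use of $a$ and moving by $d_a/N'$. During this phase $h_n$ is within $2^{1-r}$ of the segment $[0,y_r]$. Its endpoint starts stage $r+1$.

The sequence is bounded and satisfies (1). The two distance estimates and $y_r\rightharpoonup0$ give (2). Both $0$ and $y_1$ are cluster points, which gives (3). $\square$

## 3. Main Results

For $D\subseteq\Lambda$ put $V_D=V\cap\bigcap_{a\in D}F(\Phi_a)$. We write $V_a=V_{\{a\}}$ and $\Omega=V_\Lambda$.

**Condition 3.1.**

- (C1) *$G$ is pseudo-monotone and $L$-Lipschitz continuous on $\Sigma$, and $\|G(\cdot)\|$ is weakly sequentially lower semicontinuous.*
- (C2) *For each $a\in\Lambda$, $\Phi_a:\Sigma\to\Sigma$ is quasi-nonexpansive and $I-\Phi_a$ is demiclosed at zero.*
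- (C3) *$\Omega\ne\emptyset$.*
- (C4) *$\mu_n,\lambda_n\in[0,1]$ and $0<\beta\le\beta_n<1$. The sequence $\theta_n=(1-\beta_n)\mu_n+\beta_n\lambda_n$ is nondecreasing, and $\theta=\sup\theta_n<1$.*
- (C5) *$\liminf(A_n-B_{n+1})>0$, where*
$$A_n=\frac{(1-\beta_n)(1-\mu_n)}{\beta_n},\qquad B_n=(1-\beta_n)\mu_n(1+\mu_n)+\beta_n\lambda_n(1+\lambda_n)+\mu_nA_n.$$

By (C1) and (C2), all the sets $V_D$ are closed.

**Algorithm 3.2.** *Fix a control $i$, numbers $\rho\in(0,1)$ and $\sigma_1>0$, a summable sequence $\nu_n\ge0$, and points $\zeta_0,\zeta_1\in\Sigma$. For $n=1,2,\dots$ perform the following steps.*

*Step 1:*

$$\varpi_n=\zeta_n+\mu_n(\zeta_n-\zeta_{n-1}),\quad\eta_n=\zeta_n+\lambda_n(\zeta_n-\zeta_{n-1}),\quad\xi_n=P_{\mathcal E}(\eta_n-\sigma_nG(\eta_n)),\tag{5}$$

$$\sigma_{n+1}=\min\Big\{\sigma_n+\nu_n,\ \frac{\rho\|\eta_n-\xi_n\|}{\|G(\eta_n)-G(\xi_n)\|}\Big\},\tag{6}$$

*where the quotient is read as $+\infty$ if its denominator vanishes.*

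*Step 2:*

$$\omega_n=\xi_n-\sigma_n(G(\xi_n)-G(\eta_n)),\qquad\zeta_{n+1}=(1-\beta_n)\varpi_n+\beta_n\Phi_{i(n)}(\omega_n).\tag{7}$$

**Remark 3.1.** (R1) Conditions (C4) and (C5) come from [9]. They cover the parameters of [18]. There $\mu_n=\mu\le\lambda_1$, the sequences $\lambda_n\le1$ and $\beta_n<1/(1+\varepsilon)$ are nondecreasing, and $\mu<1-\sqrt{2/\varepsilon}$. (The symbol $\theta_1$ in (C5) of [18] stands for $\lambda_1$, as the proof there shows.) Indeed, $\theta_n=\mu+\beta_n(\lambda_n-\mu)$ is then nondecreasing and bounded away from $1$, and $A_n-B_{n+1}\ge\varepsilon(1-\mu)^2-2>0$.

(R2) For $G=0$, $\mathcal E=\Sigma$, $\mu_n=\lambda_n=0$, $\beta_n=\frac12$ and $\Phi_a=2P_{C_a}-I$, the algorithm becomes $\zeta_{n+1}=P_{C_{i(n)}}\zeta_n$. Theorem 3.4 therefore extends the Amemiya–Ando theorem on orthogonal projections to countably many subspaces under any tight control.

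**Theorem 3.3.** *Suppose that Condition 3.1 holds and that the control is tight and unobstructed. Then every sequence $\{\zeta_n\}$ generated by Algorithm 3.2 converges weakly to a point of $\Omega$.*

*Proof.* Parts 1 and 2 hold for every control, and Part 3 uses only tightness. Throughout, $p$ is a point of $\Omega$, and

$$\Delta_n=\zeta_n-\zeta_{n-1},\qquad g_n=\Phi_{i(n)}(\omega_n)-\eta_n.$$

From (5) and (7),

$$\Delta_{n+1}=\theta_n\Delta_n+\beta_ng_n.\tag{8}$$

**Part 1: energy estimates.** This part follows [9, 18, 19]. We have $\min\{\sigma_1,\rho/L\}\le\sigma_{n+1}\le\sigma_n+\nu_n$, so $\sigma_n$ has a positive limit. For $f\in V$, expansion gives

$$\begin{aligned}\|\omega_n-f\|^2={}&\|\eta_n-f\|^2-\|\eta_n-\xi_n\|^2+\sigma_n^2\|G(\xi_n)-G(\eta_n)\|^2\\&+2\langle\xi_n-\eta_n+\sigma_nG(\eta_n),\xi_n-f\rangle-2\sigma_n\langle G(\xi_n),\xi_n-f\rangle.\end{aligned}$$

The last two terms are nonpositive, by the projection inequality and pseudo-monotonicity. By (6), the third is at most $\rho^2\sigma_n^2\sigma_{n+1}^{-2}\|\eta_n-\xi_n\|^2$. Hence there is $n_0$ such that

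$$\|\omega_n-f\|^2\le\|\eta_n-f\|^2-\tfrac{1-\rho^2}2\|\eta_n-\xi_n\|^2\qquad(n\ge n_0,\ f\in V).\tag{9}$$

Put $\phi_n=\|\zeta_n-p\|^2$. We have

$$\begin{aligned}\phi_{n+1}&=(1-\beta_n)\|\varpi_n-p\|^2+\beta_n\|\Phi_{i(n)}(\omega_n)-p\|^2-\tfrac{1-\beta_n}{\beta_n}\|\Delta_{n+1}-\mu_n\Delta_n\|^2,\\ \|\varpi_n-p\|^2&=(1+\mu_n)\phi_n-\mu_n\phi_{n-1}+\mu_n(1+\mu_n)\|\Delta_n\|^2,\end{aligned}$$

and the second identity also holds with $\eta_n,\lambda_n$ in place of $\varpi_n,\mu_n$. Moreover,

$$\|\Delta_{n+1}-\mu_n\Delta_n\|^2\ge(1-\mu_n)\|\Delta_{n+1}\|^2-\mu_n(1-\mu_n)\|\Delta_n\|^2.$$

Let $\Gamma_n=\phi_n-\theta_n\phi_{n-1}+B_n\|\Delta_n\|^2$. Using (9), (C2) and $\theta_n\le\theta_{n+1}$, we obtain

$$\Gamma_{n+1}\le\Gamma_n-(A_n-B_{n+1})\|\Delta_{n+1}\|^2-\tfrac{\beta(1-\rho^2)}2\|\eta_n-\xi_n\|^2\qquad(n\ge n_0).$$

By (C5), $\Gamma_n$ is eventually nonincreasing. Since $\phi_n\le\theta\phi_{n-1}+\Gamma_n$, the sequence $\{\phi_n\}$ is bounded, and so $\Gamma_n$ is bounded below. Summation and (8) give

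$$\sum_n\big(\|\Delta_n\|^2+\|g_n\|^2+\|\eta_n-\xi_n\|^2\big)<\infty.\tag{10}$$

Consequently $\eta_n-\zeta_n$, $\xi_n-\zeta_n$, $\omega_n-\zeta_n$ and $\Phi_{i(n)}(\omega_n)-\omega_n$ tend to zero. For $y\in\mathcal E$ the projection inequality yields

$$\langle G(\xi_n),y-\xi_n\rangle\ge-(L+\sigma_n^{-1})\|\eta_n-\xi_n\|\,\|y-\xi_n\|.$$

By Lemma 2.3, every weak cluster point of $\{\zeta_n\}$ lies in $V$. By demiclosedness, every weak cluster point of $\{\zeta_n\}_{i(n)=a}$ lies in $V_a$.

**Part 2: removing the inertia.** We use a familiar change of variables (compare [3]). Put $\Theta=1/(1-\theta)$ and

$$\kappa_n=\sum_{j\ge0}\theta_n\theta_{n+1}\cdots\theta_{n+j},\qquad\gamma_n=\beta_n(1+\kappa_{n+1}),\qquad z_n=\zeta_n+\kappa_n\Delta_n.$$

Then $\kappa_n=\theta_n(1+\kappa_{n+1})\le\Theta-1$ and $\beta\le\gamma_n\le\Theta$. From (8) and the definition of $\eta_n$ alone,

$$z_{n+1}-z_n=\gamma_ng_n,\qquad\|\eta_n-z_n\|\le\Theta\|\Delta_n\|.\tag{11}$$

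Let $n\ge n_0$ and $f\in V_{i(n)}$. By (9) and (C2), $\|\eta_n+g_n-f\|\le\|\eta_n-f\|$, so $\langle g_n,\eta_n-f\rangle\le0$. Therefore

$$\|z_{n+1}-f\|^2\le\|z_n-f\|^2+\delta_n,\qquad\delta_n=\Theta^2\big(2\|g_n\|\|\Delta_n\|+\|g_n\|^2\big),\tag{12}$$

and $\sum\delta_n<\infty$ by (10). In particular $\lim\|z_n-p\|$ exists. Since $z_n-\zeta_n\to0$, so does $\lim\|\zeta_n-p\|$.

**Part 3: ordering the weak cluster points.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. "For most $r$" means for all $r$ in some member of $\mathcal U$. A *time* is a sequence $t=\{t_r\}$ of positive integers tending to infinity. Write $t\le t'$ if $t_r\le t'_r$ for most $r$. Any two times are comparable.

Let $q(t)$ be the weak limit of $\zeta_{t_r}$ along $\mathcal U$, and put $\psi(t)=\|q(t)-p\|^2$. The iterates lie in a weakly compact, weakly metrizable set. Hence $q(t)$ is the weak limit of a subsequence of $\{\zeta_{t_r}\}$, and the points $q(t)$ are exactly the weak cluster points of $\{\zeta_n\}$. Part 1 gives:

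**(P1)** *Always $q(t)\in V$. If $\lim_{\mathcal U}|t_r-t'_r|<\infty$, then $q(t)=q(t')$. If $\lim_{\mathcal U}\operatorname{dist}(t_r,i^{-1}(a))<\infty$, then $q(t)\in V_a$.*

For $t\le t'$ define

$$N_W(t,t')=\lim_{\mathcal U}\big|[t_r,t'_r)\big|_W\in\{0,1,\dots,\infty\},\qquad D(t,t')=\{a:N_{\{a\}}(t,t')=\infty\}.$$

Clearly $D(t,t'')=D(t,t')\cup D(t',t'')$ when $t\le t'\le t''$. Inequality (2) gives:

**(P2)** *If $N_W(t,t')=\infty$, then $D(t,t')$ meets the finite set $W_0\subseteq W$. In particular, $N_{\Lambda\setminus D(t,t')}(t,t')<\infty$.*

Let $f\in V_{D(t,t')}$. By (P2), for most $r$, inequality (12) applies at all but a fixed number of the steps in $[t_r,t'_r)$. Each exceptional step changes $\|z_n-f\|^2$ by $o(1)$, because $\{z_n\}$ is bounded and $z_{n+1}-z_n\to0$. Hence

$$\lim_{\mathcal U}\|z_{t'_r}-f\|^2\le\lim_{\mathcal U}\|z_{t_r}-f\|^2.$$

Expanding both sides around $p$ and using the existence of $\lim\|z_n-p\|$, we get

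$$\langle q(t')-q(t),f-p\rangle\ge0\qquad(t\le t',\ f\in V_{D(t,t')}).\tag{13}$$

The choice $f=q(t)$ gives

$$\|q(t')-q(t)\|^2\le\psi(t')-\psi(t)\qquad\text{if }t\le t'\text{ and }q(t)\in V_{D(t,t')}.\tag{14}$$

A *chain* is a sequence of times $x^0\le x^1\le\cdots$. Its *support* is $\bigcup_jD(x^j,x^{j+1})$. For example, $D(t,t')$ is the support of $t,t',t',\dots$.

**(P3)** *Every nonempty collection of supports has a minimal member.*

Otherwise there are supports $D_1\supsetneq D_2\supsetneq\cdots$. Choose $w_k\in D_k\setminus D_{k+1}$ and let $W=\{w_1,w_2,\dots\}$. The corresponding finite set $W_0$ lies in $\{w_1,\dots,w_k\}$ for some $k$. Then $D_{k+1}$ meets $W$ but not $W_0$, contrary to (P2).

**Part 4: using the absence of obstructions.** Let $\emptyset\ne D\subseteq\Lambda$, and fix a sequence $\{c_k\}_{k\ge1}$ in $D$ that takes every value in $D$ infinitely often. For a time $s$ define its *successors* by

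$$s^0=s,\qquad s^k_r=\min\{n\ge s^{k-1}_r:i(n)=c_k\}.$$

Thus $[s_r^{k-1},s_r^k)$ omits $c_k$, and $q(s^k)\in V_{c_k}$. We claim:

**(P4)** *If every $a\in D$ belongs to $D(s^{k-1},s^k)$ for infinitely many $k$, then $q(s^k)\in V_D$ for infinitely many $k$.*

Suppose instead that $q(s^k)\notin V_D$ for all $k\ge k_0$. Infinitely many of the pairs $(s^{k-1},s^k)$ with $k>k_0$ satisfy $N_\Lambda(s^{k-1},s^k)=\infty$. List them in order as $(v^j,w^j)$, $j\ge1$. Then $\lim_{\mathcal U}(v^{j+1}_r-w^j_r)<\infty$, so $q(w^j)=q(v^{j+1})$. Choose $d_j\in D$ with $q(v^j)\notin V_{d_j}$, and put

$$\ell^j_r=\Big\lfloor\tfrac14\min\big\{w^j_r-v^j_r,\ \operatorname{dist}(v^j_r,i^{-1}(d_j)),\ \operatorname{dist}(w^j_r,i^{-1}(d_{j+1}))\big\}\Big\rfloor.$$

By (P1), $\lim_{\mathcal U}\ell_r^j=\infty$ for every $j$.

For each $j$ and most $r$, cutting $[v^j_r,v^{j+1}_r)$ at the points $v^j_r+\ell^j_r$, $w^j_r-2\ell^j_r$ and $w^j_r-\ell^j_r$ gives four intervals of length at least $\ell_r^j$. The first three lie in $[v_r^j,w_r^j)$, which omits an index of $D$ that does not depend on $r$. The third and fourth, together with the first interval for $j+1$, form

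$$[w^j_r-2\ell^j_r,\ v^{j+1}_r+\ell^{j+1}_r).$$

This interval omits $d_{j+1}$ for most $r$.

Number all these intervals consecutively as $J_{1,r},J_{2,r},\dots$. We have shown that for each $k$ some $b_k\in D$ is omitted by $J_{k,r}\cup J_{k+1,r}$ for most $r$. By (2) with $W=\Lambda$, each set

$$E_k=\{a:\lim\nolimits_{\mathcal U}|J_{k,r}|_a=\infty\}$$

is nonempty. By hypothesis, every $a\in D$ lies in infinitely many $E_k$. Choose $k_1<k_2<\cdots$ with $c_l\in E_{k_l}$, set $a_{k_l}=c_l$, and choose the remaining $a_k\in E_k$ arbitrarily. Then each $b_j$ occurs infinitely often in $\{a_k\}$. For any $N$, the finitely many requirements of Definition 2.1(2) hold simultaneously for $J_{1,r},\dots,J_{N+1,r}$ for most $r$. So the control is obstructed, a contradiction. This proves (P4).

**Part 5: every chain is regular.** Call a chain $\{x^j\}$ *regular* if $\psi(x^j)$ is nondecreasing and $q(x^j)$ converges in norm. Suppose that an irregular chain exists. By (P3), choose one with minimal support $D$. By (P1) and (P2), $D\ne\emptyset$. Every chain whose support is a proper subset of $D$ is regular.

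Call a chain a *$D$-chain* if its support is contained in $D$. We obtain a contradiction by showing that all $D$-chains are regular. Successors are taken with respect to this $D$. First,

$$\psi(t)\le\psi(t')\quad\text{if }s\le t\le t'\le s^k\text{ for some }k\text{ and }D(t,t')\subseteq D.\tag{15}$$

Indeed, the successors of $s$ split the pair $(t,t')$ into finitely many pairs. Each has support in some $D\setminus\{c_l\}$, so minimality applies to it.

(a) *Let $\{s^k\}$ be a $D$-chain. Let $\{x^j\}$ be a chain with $x^0\ge s$, such that each $x^j$ is at most some $s^k$ and each $s^k$ is at most some $x^j$. Then $q(x^j)$ converges in norm.*

If some $a\in D$ lies in only finitely many of the sets $D(s^{k-1},s^k)$, then a tail of $\{x^j\}$ has support in $D\setminus\{a\}$ and is regular. Otherwise (P4) gives infinitely many $k$ with $q(s^k)\in V_D$. For each such $k$ and all large $j$, (14) and (15) give

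$$\|q(x^j)-q(s^k)\|^2\le\sup_l\psi(s^l)-\psi(s^k).$$

The right side tends to zero as $k\to\infty$, so $\{q(x^j)\}$ is Cauchy. This proves (a).

In particular, if $\{s^k\}$ is a $D$-chain, then $f(s)=\lim q(s^k)$ exists. It lies in $V_D$, because $q(s^k)\in V_{c_k}$ and every element of $D$ recurs in $\{c_k\}$. By (15), $\|f(s)-p\|^2\ge\psi(s)$.

(b) *If $s\le t$ and $D(s,t)\subseteq D$, then $\psi(s)\le\psi(t)$.*

Write $s\ll t$ if $s^k\le t$ for all $k$. If this fails, (15) applies. If it holds, then $\{s^k\}$ is a $D$-chain, and (13) gives $\langle q(t)-q(s^k),f(s)-p\rangle\ge0$. Letting $k\to\infty$, we find

$$\|q(t)-f(s)\|^2\le\psi(t)-\|f(s)-p\|^2\le\psi(t)-\psi(s).\tag{16}$$

This proves (b).

(c) *For every $D$-chain $\{x^j\}$, the sequence $q(x^j)$ converges in norm.*

By (b), $\psi(x^j)$ increases to a finite limit $\psi^*$. Suppose first that for every $j$ there is $l$ with $x^j\ll x^l$. Then (16) gives $\|q(x^l)-f(x^j)\|^2\le\psi^*-\psi(x^j)$ for all large $l$, so the sequence is Cauchy.

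Otherwise, after discarding initial terms, every $x^j$ is at most some successor of $s=x^0$. If also each $s^k$ is at most some $x^j$, then $\{s^k\}$ is a $D$-chain and (a) applies. If not, take the least $k$ for which $s^k$ exceeds every $x^j$. Then $k\ge1$, and a tail of $\{x^j\}$ lies between $s^{k-1}$ and $s^k$. Its support is contained in $D\setminus\{c_k\}$, so it is regular. This proves (c).

Statements (b) and (c) contradict the choice of $D$. Hence every chain is regular, for every choice of $p\in\Omega$.

**Part 6: conclusion.** Let $q(s)$ be any weak cluster point, and form the successors of $s$ with $D=\Lambda$. By Part 5, $q(s^k)$ converges in norm to a point $f$. Since $q(s^k)\in V_{c_k}$, we have $f\in\Omega$. The chain does not depend on $p$, so we may apply Part 5 with $p=f$. This gives

$$\|q(s)-f\|\le\lim_k\|q(s^k)-f\|=0.$$

Thus every weak cluster point lies in $\Omega$. Part 2 and Lemma 2.2 complete the proof. $\square$

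Under geometric assumptions, obstructions do no harm. The next proof adapts the device of moving to the nearest use of a new index, known for finite families from [2, 10].

**Theorem 3.4.** *Suppose that Condition 3.1 holds and that the control is tight. Assume that either*

1. *every $V_a$ is boundedly compact, or*
2. *there is $p\in\Omega$ about which every $V_a$ is symmetric (for instance, every $V_a$ is affine).*

*Then every sequence generated by Algorithm 3.2 converges weakly to a point of $\Omega$.*

*Proof.* We use Parts 1–3 of the preceding proof.

(1) The set $K$ of weak cluster points is bounded and closed. Tightness with $W=\Lambda$ and (P1) show that $K$ lies in finitely many of the sets $V_a$. So $K$ is norm compact.

Given $p\in\Omega$, let $q(t)$ be a point of $K$ farthest from $p$. Suppose that $W=\{a:q(t)\notin V_a\}$ is nonempty. The corresponding finite set $W_0$ is then nonempty too. Let $t'_r$ be the first use of $W_0$ at or after $t_r$. Tightness gives $D(t,t')\cap W=\emptyset$, so (14) and maximality yield $q(t')=q(t)$. But $q(t')\in V_a$ for some $a\in W_0$, a contradiction. Thus every farthest point belongs to $\Omega$.

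If $t\le t'$ and $q(t),q(t')\in\Omega$, then (13) with $f=q(t)$ and $p=q(t')$ gives $q(t)=q(t')$. So $K\cap\Omega$ is a single point. Taking this point as $p$, we conclude that $K=\{p\}$.

(2) Suppose that $q(t)\ne q(t')$ for some $t\le t'$. By (P3), choose such a pair with $D=D(t,t')$ minimal. By (P1) and (P2), $D\ne\emptyset$.

For $a\in D$, let $v_r$ be the first use of $a$ at or after $t_r$, and let $w_r$ be the last use of $a$ before $t'_r$, which exists for large $r$. Then $t\le v\le w\le t'$, and both $D(t,v)$ and $D(w,t')$ lie in $D\setminus\{a\}$. Minimality gives $q(t)=q(v)\in V_a$ and $q(t')=q(w)\in V_a$. Hence $q(t),q(t')\in V_D$.

Since $V_D$ is symmetric about $p$, (13) holds with equality for all $f\in V_D$. Subtracting the equalities for $f=q(t')$ and $f=q(t)$ gives $q(t)=q(t')$, a contradiction. So there is only one weak cluster point, and by (P1) it lies in every $V_a$. $\square$

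We now prove the converse statements.

**Theorem 3.5.** *Let $\Sigma$ be infinite-dimensional and let the parameters satisfy (C4). Suppose that the control is not tight or is obstructed. Then, for $G=0$ and $\mathcal E=\Sigma$, there are continuous mappings $\Phi_a$ satisfying (C2) and (C3), and initial points $\zeta_0=\zeta_1$, for which the sequence of Algorithm 3.2 does not converge weakly. If the control is not tight, every $F(\Phi_a)$ can be taken to be a linear subspace of dimension at most one.*

*Proof.* Take $H$, $C_a$ and $\{h_n\}$ from Lemma 2.5, and identify $H\oplus L^2(\mathbb R)$ with a closed subspace of $\Sigma$. Let $\Theta,\kappa_n,\gamma_n$ be as in Part 2 above. We first construct the trajectory and then the mappings.

Put $\vartheta=(1+\theta)/2$ and

$$\epsilon_n=\sum_{k=1}^n\vartheta^{n-k}\big(\|h_{k+1}-h_k\|+1/k\big).$$

Then $\sum\epsilon_n^2<\infty$ by Young's convolution inequality. Also $\sum\epsilon_n=\infty$, $\epsilon_{n+1}\ge\vartheta\epsilon_n$ and $\epsilon_n\ge\|h_{n+1}-h_n\|$. Set

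$$M=36\Theta^2+9/\beta+1,\qquad B=\sup\|h_n\|,\qquad R=2B+M\sup\epsilon_n,$$

and define $r_n\ge R$ by

$$r_n^2=R^2+B^2-\|h_n\|^2+M\sum_{k\ge n}\epsilon_k^2.$$

Since $|r_{n+1}^2-r_n^2|\le R\epsilon_n$, we have $|r_{n+1}-r_n|\le\epsilon_n$. With the curve $u$ from (3), let

$$\tau_n=\frac{\sum_{k<n}\epsilon_k}{\sup_kr_k},\qquad z_n=h_n+r_nu(\tau_n),\qquad g_n=\frac{z_{n+1}-z_n}{\gamma_n}.$$

Then

$$z_n-h_n\rightharpoonup0,\qquad\|z_{n+1}-z_n\|\le3\epsilon_n,\qquad\|z_{n+1}\|^2-\|z_n\|^2=-M\epsilon_n^2.\tag{17}$$

Define $\{\zeta_n\}$ by $\zeta_0=\zeta_1=z_1$ and the recursion (8), and put $\eta_n=\zeta_n+\lambda_n\Delta_n$. By (11), the sequence $\zeta_n+\kappa_n\Delta_n$ has the same first term and the same increments as $z_n$, so the two coincide. From $\|\Delta_{n+1}\|\le\theta\|\Delta_n\|+3\epsilon_n$ and $6\Theta\theta+3=6\Theta\vartheta$, induction gives $\|\Delta_n\|\le6\Theta\epsilon_n$. Hence $\zeta_n-z_n\to0$, and $\{\zeta_n\}$ does not converge weakly.

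Furthermore $\|\eta_n-z_n\|\le6\Theta^2\epsilon_n$. Using (17) and $2\langle z_{n+1}-z_n,z_n\rangle\le\|z_{n+1}\|^2-\|z_n\|^2$, we obtain

$$\gamma_n\big(2\langle g_n,\eta_n\rangle+\|g_n\|^2\big)\le(-M+36\Theta^2+9/\beta)\epsilon_n^2<0.\tag{18}$$

In particular $g_n\ne0$.

We have $(1+\kappa_n)\zeta_n=z_n+\kappa_n\zeta_{n-1}$. By induction, the $L^2(\mathbb R)$-component of $\zeta_n$, and hence that of $\eta_n$, is a combination of $u(\tau_1),\dots,u(\tau_n)$ with a positive last coefficient. So the $\eta_n$ are distinct and lie outside $H$. These components equal $r_nu(\tau_n)+o(1)$, so $\{\eta_n\}$ has no norm convergent subsequence.

We can therefore choose pairwise disjoint closed balls $U_n\subseteq\Sigma$, with centers $\eta_n$ and radii $0<\varrho_n\le1/n$, each at positive distance from $H$. They form a locally finite family. By (18) we may also require that

$$2\langle g_n,x\rangle+\|g_n\|^2<0\qquad(x\in U_n).\tag{19}$$

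Put $\chi_n(x)=1-\|x-\eta_n\|/\varrho_n$ and define

$$\Phi_a(x)=\begin{cases}(1-\chi_n(x))P_{C_a}x+\chi_n(x)(x+g_n),&x\in U_n,\ i(n)=a,\\P_{C_a}x,&\text{otherwise}.\end{cases}$$

This mapping is continuous. Let $i(n)=a$, $x\in U_n$ and $f\in C_a$. Then $\langle g_n,f\rangle=\gamma_n^{-1}\langle h_{n+1}-h_n,f\rangle\ge0$, so (19) gives $\|x+g_n-f\|\le\|x-f\|$. It follows that $\|\Phi_a(x)-f\|\le\|x-f\|$ for all $x\in\Sigma$ and $f\in C_a$.

Since $C_a$ is a cone, $\langle P_{C_a}x-x,x\rangle=-\operatorname{dist}(x,C_a)^2$. On $U_n$ with $i(n)=a$ we thus have

$$\langle\Phi_a(x)-x,x\rangle\le-\min\{\operatorname{dist}(U_n,H)^2,\ \|g_n\|^2/2\}<0.$$

So $\|\Phi_a(x)-x\|$ is bounded away from zero on each such ball. Therefore $F(\Phi_a)=C_a$, the mapping $\Phi_a$ is quasi-nonexpansive, and $0\in\Omega$.

To check demiclosedness, let $x_k\rightharpoonup x$ and $\Phi_a(x_k)-x_k\to0$. If infinitely many $x_k$ lie outside the balls $U_n$ with $i(n)=a$, their distances to $C_a$ tend to zero, and $x\in C_a$. Otherwise $x_k\in U_{n_k}$ with $i(n_k)=a$ for large $k$. The lower bound on each ball forces $n_k\to\infty$. Then $z_{n_k}\rightharpoonup x$, so $h_{n_k}\rightharpoonup x$, and $x\in C_a$ by Lemma 2.5(2).

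Finally, for $G=0$ and $\mathcal E=\Sigma$ the algorithm has $\omega_n=\eta_n$. Since $\Phi_{i(n)}(\eta_n)=\eta_n+g_n$, it generates the sequence $\{\zeta_n\}$ constructed above. $\square$

Theorems 3.3–3.5 combine as follows.

**Corollary 3.6.** *Fix an infinite-dimensional $\Sigma$, a control, and parameters satisfying (C4) and (C5).*

1. *Algorithm 3.2 converges weakly to a point of $\Omega$ for all data satisfying (C1)–(C3) and all initial points if and only if the control is tight and unobstructed.*
2. *If the data are restricted to those for which all $V_a$ are boundedly compact, or to those for which all $V_a$ are affine, the same holds if and only if the control is tight.*

## 4. Examples

The first two examples give controls to which Theorem 3.3 applies. The last two show how its conditions can fail.

**Example 4.1** (Two interleaved schedules). Split $\Lambda$ into two classes $\Lambda_1,\Lambda_2$, one of which may be empty. Suppose that for each $b\in\Lambda_j$ there is $M_b$ such that $|J|_{\Lambda_j}\le M_b$ whenever $|J|_b=0$. Thus each class is traversed according to Browder's condition, but the two schedules are interleaved arbitrarily.

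The control is tight: let $W_0$ contain one element of each nonempty $W\cap\Lambda_j$. If it were obstructed, then taking $N>\max\{k,M_{b_k}\}$ would show that neither $a_k$ nor $a_{k+1}$ is in the class of $b_k$. All $a_k$ would then lie in one class and all $b_k$ in the other, which is impossible. So Theorem 3.3 applies.

The case $\Lambda_2=\emptyset$ is Browder's condition. It includes the cyclic control, so by (R1) we recover [18, Theorem 3.3]. For a different instance, take two copies of the ruler sequence $1,2,1,3,1,2,1,4,\dots$, relabelled by the odd and by the even integers. Alternate between them in blocks whose lengths grow as fast as we like. Every index then has unbounded gaps, and weak convergence still holds.

**Example 4.2** (Nested loops). Call a control *nested* if, for each $b$, the number of uses of indices greater than $b$ is bounded over all intervals that omit $b$. Such a control is tight, with $W_0=\{\min W\}$.

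For finite $\Lambda$ it is also unobstructed. Indeed, in an obstruction choose $k$ so that $a_k$ is the largest index occurring infinitely often in $\{a_k\}$. Then $b_k<a_k$, while $J_k$ omits $b_k$ and uses $a_k$ arbitrarily often, a contradiction. So a finite family may be arranged in nested inner and outer loops with arbitrary positive numbers of repetitions.

**Example 4.3** (An obstruction that no finite subfamily detects). Define words by $Q_1=1$ and $Q_{k+1}=Q_k\,(k+1)\,Q_k$. Let the control on $\Lambda=\mathbb N$ be the concatenation of the words

$$Q_1^NQ_2^N\cdots Q_{N+1}^N\qquad(N=1,2,\dots),$$

where exponents denote repetition. Between any two uses of indices greater than $b$ there is a use of $b$. So the control is nested, and hence tight. Keeping only finitely many indices leaves a nested control, to which Theorem 3.3 applies.

Nevertheless the full control is obstructed. Let $J_k$ be the interval occupied by $Q_k^N$, let $b_k=k+2$, and let $a_k\le k$ take every positive integer value infinitely often. Thus Theorem 3.4 applies to this control, while Theorem 3.5 gives a divergent problem outside the classes of Theorem 3.4.

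**Example 4.4** (Two natural controls that fail). The triangular control $1;\ 1,2;\ 1,2,3;\dots$ is not tight, since it has arbitrarily long intervals omitting any given finite set. In infinite dimensions it can therefore fail even when all fixed point sets are subspaces of dimension at most one.

For $m\ge3$, apply $1,\dots,m$ cyclically in runs whose lengths tend to infinity, however slowly. This control is obstructed. Take for $J_k$ consecutive late runs, starting with a run of $1$, and let $a_k\equiv k$ and $b_k\equiv k+2\pmod m$.

## Conclusion

Under Condition 3.1 and in infinite dimensions, we have identified all controls that guarantee weak convergence of the double inertial extragradient method for countable families of mappings. They are the tight and unobstructed controls. When the sets $V_a$ are all boundedly compact, or all affine, they are the tight controls. The mappings in our counterexamples are continuous and quasi-nonexpansive. We make no claim that the conditions remain necessary for nonexpansive mappings, for metric projections, or in finite dimensions.

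## Data Availability

No data were used in this work.
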